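# Optimal Inventory Policies When Lost Sales Are Not Observed

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm with a Dirichlet process prior manages an inventory so as to minimize expected discounted cost. Demand is i.i.d. and lies below the top of the prior's bounded support. Delivery is immediate, holding and shortage costs are linear, and a stockout reveals only that demand exceeded the stock. With no fixed order cost, the Bayes-optimal policy almost surely attains the full-information cost in the long run. With a fixed cost this can fail whatever the prior: the firm may stop ordering, or it may perform forever like an inferior $(s,S)$ rule that its own sales confirm. Our main result limits the second kind of failure. If the firm keeps ordering, its long-run cost is almost surely less than 1.53 times the full-information optimum, whatever the prior, the demand distribution, the costs and the discount factor. No constant below 4/3 is possible. For a firm that keeps ordering we also find the exact worst-case additive loss, and show that the loss is zero when demand has a nonincreasing density.

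## I. INTRODUCTION

The $(s,S)$ model is the standard account of stock adjustment when each order carries a fixed cost (Scarf [1960]). Larson, Olson and Sharma [2001] developed it for a firm that does not know the demand distribution and holds a Dirichlet process prior. They showed that the firm's optimal policy eventually does as well as one based on the true distribution.

As those authors note, their argument requires that demand be observed in every period. A retailer who runs out of stock usually does not see how much more could have been sold. Its policy then determines its data, and a mistaken belief may never be tested. This paper asks whether such a firm still learns to order correctly and, if it does not, how much it loses.

Earlier Bayesian work on unobserved lost sales is mostly parametric and has no fixed cost (Lariviere and Porteus [1999], Chen and Plambeck [2008]). In that setting Besbes, Chaneton and Moallemi [2022] show that even a myopic firm learns the optimal decision. Huh, Levi, Rusmevichientong and Orlin [2011] prove the convergence of a nonparametric Kaplan–Meier rule for discrete demand, also without a fixed cost. In such problems it is enough to know demand up to the newsvendor fractile. Hssaine and Sinclair [2024], Qin, Simchi-Levi and Zhu [2026], and Han, Fan, Zhang and Zhou [2026] develop coverage conditions of this kind. With a fixed cost, Yuan, Luo and Shi [2021] construct an algorithm that experiments enough to learn the best $(s,S)$ rule.

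A firm that discounts the future need not choose to experiment that much. Rothschild [1974], Easley and Kiefer [1988], and Aghion, Bolton, Harris and Jullien [1991] show that optimal learning can be incomplete. In general decision problems the resulting loss can be arbitrarily large. We know of no earlier description of the limit of Bayes-optimal ordering with both censoring and a fixed cost, and of no bound on its cost.

This paper provides both. The main result is that a firm that keeps ordering has a long-run cost of at most
$$\lambda=\frac{5+4\sqrt2}{7}=1.5224\ldots$$
times that of a fully informed firm. Apart from the support condition in Section II, no restriction is placed on the Dirichlet parameter or on the true distribution. In particular, the true distribution may be continuous, although the prior gives the continuous distributions probability zero.

Section II describes how beliefs are updated. Section III sets up the firm's problem and characterizes its long-run performance. Without a fixed cost, that performance is optimal. With a fixed cost, a firm that keeps ordering performs either optimally or like a *self-confirming* $(s,S)$ rule. Such a rule would be optimal if demand never exceeded $S$, and it meets the newsvendor service level under the true distribution.

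Section IV proves the bound above and finds the exact worst-case additive loss. It shows that no Dirichlet process prior prevents incomplete learning, and that the cost ratio can approach 4/3. It also shows that a firm that keeps ordering loses nothing in the long run if demand has a nonincreasing density.

Section V concludes. All proofs are in the Appendix.

## II. THE DIRICHLET PROCESS WITH CENSORED DEMAND

Demands $\omega_0,\omega_1,\ldots$ are independent draws from a distribution $F$ on $\Omega=[0,\bar\omega]$ with mean $\mu$. We use the same letter for a distribution and its distribution function. The firm regards the demand distribution as a random element $P$ with the Dirichlet process law $\mathcal D(\alpha)$ of Ferguson [1973], where $\alpha$ is a finite measure on $\Omega$.

We assume throughout that **$\bar\omega$ belongs to the support of $\alpha$ and is not an atom of $F$.** The prior thus allows for demands larger than any that occur.

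In period $t$ the firm holds a stock $z_t$ after ordering. If $\omega_t\le z_t$, it observes $\omega_t$. Otherwise it learns only that $\omega_t>z_t$. That is, it sees its sales and whether any customer was turned away, an information structure studied by Besbes and Muharremoglu [2013]. Define
$$N_t=\sum_{i<t:\ \omega_i\le z_i}\delta_{\omega_i},\qquad Y_t(y)=\#\{i<t:\min(\omega_i,z_i)\ge y\},$$
where $\delta_\omega$ is the unit mass at $\omega$. The posterior at the start of period $t$ is
$$\Theta_t(dP)\ \propto\prod_{i<t:\ \omega_i>z_i}\bigl(1-P(z_i)\bigr)\ \mathcal D(\alpha+N_t)(dP).$$
We use this version after every history. It depends on the data alone, and not on how the stocks were chosen.

**Fact 1** (Doksum [1974], Susarla and Van Ryzin [1976], Hjort [1990]). *Let $0\le y<\bar\omega$.*

*(i) Under $\Theta_t$, the restriction of $P$ to $[0,y]$ is independent of the tail $P(\,\cdot\mid\omega>y)$. Observations made with a stock of at most $y$ do not change the law of this tail.*

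*(ii) The posterior mean of $1-P(y)$ is the product integral $\prod_{[0,y]}(1-dA_t)$, where*
$$A_t(dv)=\frac{\alpha(dv)+N_t(dv)}{\alpha([v,\bar\omega])+Y_t(v)}.$$

Part (i) explains why learning may stop. No amount of experience with stocks below $y$ tells the firm how demand is distributed above $y$.

## III. OPTIMAL INVENTORY POLICIES UNDER CENSORED LEARNING

The firm enters period $t$ with stock $x_t$ and chooses $z_t\ge x_t$, paying $K\ge0$ if $z_t>x_t$. Delivery is immediate and unmet demand is lost, so $x_{t+1}=(z_t-\omega_t)^+$. Holding and shortage costs are $h(z_t-\omega_t)^++p(\omega_t-z_t)^+$, with $h,p>0$. The discount factor is $\beta\in(0,1)$. Stocks lie in $[0,\bar z]$, where $\bar z$ is any number larger than $\bar\omega+K/h$. The critical ratio is
$$q=\frac{p}{p+h}.$$

A unit purchase cost $c<p$ is accommodated by replacing $h$ with $h+(1-\beta)c$ and $p$ with $p-c$. Costs are then measured net of $c\mu/(1-\beta)-cx$, where $x$ is the initial stock. No policy affects this amount.

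Minimizing cost is equivalent to maximizing the expected discounted sum of the profits
$$\pi_t=r(z_t,\omega_t)-K1\{z_t>x_t\},\qquad r(z,\omega)=p\min(z,\omega)-h(z-\omega)^+,$$
because cost and profit add up to $p\omega_t$.

Let $W(x,\Theta)$ be the maximal expected profit from stock $x$ under the belief $\Theta$. Let $Q(z,\Theta)$ be the corresponding value once the current stock has been set at $z$ and any fixed cost has been paid. Then
$$W(x,\Theta)=\max_{x\le z\le\bar z}\bigl[Q(z,\Theta)-K1\{z>x\}\bigr].\tag{3.1}$$
The function $Q$ includes the value of what the firm expects to learn. A policy is *Bayes-optimal* if it selects a maximizer in (3.1) after every history. The Appendix shows that such policies exist.

We first describe the solution when demand is known to have a distribution $G$ on $\Omega$. Write $U_G$ and $Q_G$ for $W$ and $Q$ in this case, and put
$$R_G(z)=\int r(z,\omega)\,dG(\omega),\qquad z\in\mathbb R.$$
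This function is concave, vanishes at zero, and has right derivative $(p+h)(q-G(z))$. For a function $f$ that vanishes on $(-\infty,0]$, define
$$H_Gf(z)=\sum_{j\ge0}\beta^jE f(z-\sigma_j),$$
where $\sigma_j$ is the sum of $j$ independent draws from $G$. The next lemma is a convenient form of the classical $(s,S)$ theorem (compare Veinott [1966] and Zheng [1991]).

**LEMMA 3.1.** *Let $w=w_G$ be the least nonnegative number such that $\Phi=H_G(R_G-w)^+$ satisfies $\Phi\le K$. Let $[s,\bar s]=\{z:R_G(z)\ge w\}$.*

*(i) $U_G(x)=w/(1-\beta)+\Phi(x)$ for $0\le x\le\bar s$.*

*(ii) Suppose $\max\Phi=K$, as is the case whenever $w>0$, and let $S\in[s,\bar s]$ maximize $\Phi$. It is optimal to order up to $S$ when $x\le s$ and not to order otherwise. If $\max\Phi<K$, it is optimal never to order.*

*(iii) If $K>0$, $x\le z$ and $U_G(x)=Q_G(z)-K$, then $\Phi(z)=K$ and $s<z<\bar s$.*

Thus $w_G$ is the optimal profit per period, starting from an empty shelf.

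Next we record what the firm learns. Let $\|P-F\|_y=\sup_{v\le y}|P(v)-F(v)|$, and define
$$e_t=E_{\Theta_t}\|P-F\|_{z_t},\qquad e_t'=E_{\Theta_{t+1}}\|P-F\|_{z_t}.$$
Unless we say otherwise, probabilities refer to the true distribution $F$.

**LEMMA 3.2.** *Under any nonanticipating policy, almost surely $e_t\to0$, $e'_t\to0$, and $E_{\Theta_t}|P(y)-F(y)|\to0$ for every $y$ with $Y_t(y)\to\infty$.*

Let $F^y$ denote the distribution of $\min(\omega,y)$. This is the distribution of sales from a stock $y$.

**Definition.** Let $K>0$. The rule $(s,S)$ is *self-confirming* if it is an optimal rule for $F^S$ as described in Lemma 3.1(ii), and if, with demands drawn from $F$,
$$E\sum_{j\ge0}\beta^j\,1\{S-\sigma_j>s\}\,\bigl[F(S-\sigma_j)-q\bigr]\ \ge\ 0.\tag{3.2}$$

The term is borrowed from Fudenberg and Levine [1993]. Condition (3.2) says that the discounted frequency of periods without a stockout, over an order cycle, is at least $q$. It implies $F(S)\ge q$.

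Fix a Bayes-optimal policy. Let $E_t$ denote expectation under $F$ given the history before period $t$, and put
$$J_t=E_t\sum_{j\ge0}\beta^j\pi_{t+j},\qquad a=\limsup_{t\to\infty}\,\min(\omega_t,z_t).$$
Thus $J_t$ is the true value of the firm's policy from period $t$ onward, including all of its later learning. The random number $a$ is the upper limit of its sales.

**THEOREM 3.3.** *Under any Bayes-optimal policy the following hold almost surely.*

*(i) $J_t-U_{F^a}(x_t)\to0$ and $W(x_t,\Theta_t)-J_t\to0$.*

*(ii) If $K=0$ or $F(a)=1$, then $J_t-U_F(x_t)\to0$.*

*(iii) If $K>0$, $F(a)<1$, and the firm orders infinitely often, then $\limsup z_t=a$, and $a$ is the order-up-to level of a self-confirming rule.*

The firm accounts for censoring correctly and values information correctly. Even so, its performance converges to the optimum for a distribution of sales, which need not be the distribution of demand. The mechanism therefore differs from the spiral-down effect of Cooper, Homem-de-Mello and Kleywegt [2006], which arises from a misspecified model. By (3.2), the limiting rule does not run out of stock too often, so the usual warning of understocking is absent.

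## IV. THE COST OF INCOMPLETE LEARNING

In this section $K>0$. We return from profits to costs by writing
$$V_t=\frac{p\mu}{1-\beta}-J_t,\qquad V^*(x)=\frac{p\mu}{1-\beta}-U_F(x).$$
These are the true expected discounted costs of the Bayesian firm and of a fully informed firm. The main step is a comparison between two problems with known distributions.

**LEMMA 4.1.** *Let $(s,S)$ be self-confirming, and put $w=w_{F^S}$ and $w^*=w_F$. Then*
$$w^*-w\le\beta qK\qquad\text{and}\qquad p\mu-w\le\lambda\,(p\mu-w^*).$$

Together with Theorem 3.3, this gives our main result.

**THEOREM 4.2.** *Let $\alpha$ and $F$ satisfy the support condition of Section II, and let the firm follow any Bayes-optimal policy. Almost surely, either the firm eventually stops ordering, or both*
$$\limsup_{t\to\infty}\Bigl[V_t-\frac{5+4\sqrt2}{7}\,V^*(x_t)\Bigr]\le0$$
*and*
$$\limsup_{t\to\infty}\bigl[V_t-V^*(x_t)\bigr]\le\frac{\beta qK}{1-\beta}.$$

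The first bound does not follow from the second. When order cycles are long, $K$ is many times the cost per period.

The next theorem shows that the additive bound is exact for all values of the cost parameters, and that $\lambda$ cannot be replaced by a number below 4/3.

**THEOREM 4.3.** *Fix $K,h,p>0$, $\beta\in(0,1)$ and $\varepsilon>0$, and let $x_0=0$. There is a three-point distribution $F$ with the following properties, for every $\bar\omega$ above its support and every Bayes-optimal policy.*

*(i) For every $\alpha$ with $\bar\omega$ in its support, there is positive probability that*
$$\liminf_{t\to\infty}\bigl[V_t-V^*(x_t)\bigr]\ge\frac{\beta qK}{1-\beta}-\varepsilon.\tag{4.1}$$

*(ii) For some $\alpha$ with full support, the probability that (4.1) holds and the firm orders infinitely often exceeds $1-\varepsilon$.*

*If $\beta p\ge h$, the same statements hold, for a possibly different $F$, with (4.1) replaced by*
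$$\liminf_{t\to\infty}\frac{V_t}{V^*(x_t)}\ge\frac{(1+\beta q)^2}{1+\beta q+(\beta q)^2}-\varepsilon.\tag{4.2}$$

The fraction in (4.2) tends to 4/3 as $\beta q\to1$. In the example, the firm orders in every period and correctly estimates how often it runs out. It believes that the shortfalls are small, whereas they are large. A bigger order would pay for its own storage through extra sales and would also save fixed costs, but the firm never places one.

The example depends on a cluster of demand that the firm does not see. A familiar shape restriction excludes it.

**THEOREM 4.4.** *Suppose $F$ has a nonincreasing density on $(0,\infty)$ and possibly an atom at zero. Under any Bayes-optimal policy, almost surely either the firm eventually stops ordering or $V_t-V^*(x_t)\to0$.*

**Remark.** The exception for a firm that stops ordering cannot be removed. A firm confident that demand is positive but too small to cover $K$ never orders, and so never finds out that demand is large. The exception does not arise if $\alpha$ and $F$ put no mass below some $d>K/p$. In that case $W(0,\Theta_t)\ge(pd-K)/(1-\beta)>0$. Stopping would give $a=0$ and eventually $x_t=0$, contrary to Theorem 3.3(i).

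## V. CONCLUDING REMARKS

When lost sales are unobserved, the fixed order cost decides whether optimal nonparametric learning is sure to succeed. Without it, the firm attains the full-information cost. With it, the firm can be permanently wrong, but the cost of its error is bounded by a universal factor as long as it keeps ordering.

We have not determined the best such factor, which lies between 4/3 and $(5+4\sqrt2)/7$. Our proofs also use immediate delivery and the firm's ability to recognize a stockout. It would be useful to know whether a universal bound survives a delivery lag, and how the probability of incomplete learning depends on the firm's patience for a given prior.

## VI. APPENDIX: PROOFS

The letter $C$ denotes a finite constant that may change from line to line. It never depends on time or on the history. We use two standard tools.

First, if $\varphi$ is constant on $(z,\infty)$, integration by parts bounds $|\int\varphi\,d(P-F)|$ by the total variation of $\varphi$ times $\|P-F\|_z$.

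Second, if the random variables $X_t$ are uniformly bounded and $X_t\to0$ a.s., then
$$E_t\sup_{j\ge t}|X_j|\to0\quad\text{a.s.}\tag{A.1}$$
(Blackwell and Dubins [1962, Theorem 2]).

**Imitation and existence.** A firm with more stock observes at least as much as a firm with less. It can therefore imitate the other firm, ordering only when that firm orders, and up to the same level if its own stock is below that level. Its surplus stock never increases. Hence, for every belief $\Theta$ and all $x\le x'$,
$$W(x',\Theta)\ge W(x,\Theta)-\frac{h(x'-x)}{1-\beta},\tag{A.2}$$
and likewise for $Q$. Since $|W|\le C$, the total variation of $W(\cdot,\Theta)$ is at most $C$.

Conversely, a firm that stocks $z$ can imitate one that stocks $z+\epsilon$, unless cumulative demand lands in $(z,z+\epsilon]$. Its expected loss is at most $C\epsilon+C\sum_j\beta^j\Pr_\Theta(z<\sigma_j\le z+\epsilon)$, which tends to zero with $\epsilon$.

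Thus $Q(\cdot,\Theta)$ is upper semicontinuous, and the maximum in (3.1) is attained. In a discounted Borel model with bounded rewards, the optimality equation holds, and attainment yields a universally measurable optimal policy (Bertsekas and Shreve [1978, Chapter 9]).

**Proof of Lemma 3.1.** Put $f=(R_G-w)^+$. The function $\Phi$ is continuous, vanishes on $(-\infty,s]$, and satisfies
$$\Phi(z)=f(z)+\beta E\Phi(z-\omega).\tag{A.3}$$
Since $\Phi\le f+\beta\sup\Phi$, the maximum of $\Phi$ is attained in $[s,\bar s]$, and
$$f(S)\ge(1-\beta)\max\Phi\quad\text{at every maximizer }S.\tag{A.4}$$
The maximum depends continuously on $w$ and is zero when $w=\max R_G$. So $w_G$ is well defined, and $\max\Phi=K$ if $w_G>0$. Since $f\le K$ and $R_G$ has slope $-h$ beyond $\bar\omega$, we have $\bar s\le\bar\omega+K/h<\bar z$.

Let $\bar U=w/(1-\beta)+\Phi$. By (A.3),
$$R_G(z)+\beta E\bar U((z-\omega)^+)=\bar U(z)-(w-R_G(z))^+.$$
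Because $0\le\Phi\le K$, the function $\bar U$ is a supersolution of the optimality equation. Hence $U_G\le\bar U$ and $Q_G\le\bar U$. The policies in (ii) keep the stock in $[0,\bar s]$ and attain equality there. This proves (i), and it proves (ii) on $[0,\bar s]$.

Now let $\bar s<x\le z$. Then $R_G(x)\ge R_G(z)$. Also $U_G(y)\ge U_G(y')-K$ whenever $y\le y'$. Therefore $Q_G(x)\ge Q_G(z)-\beta K$, which completes (ii).

This inequality also shows that $x\le\bar s$ under the hypothesis of (iii). Part (i) then gives $\Phi(x)\le\Phi(z)-K$, so $\Phi(z)=K$. By (A.4), $s<z<\bar s$. //

We note for later use that
$$\Phi(z)\le pz^+.\tag{A.5}$$
Indeed, $f(y)\le pE\min(y^+,\omega)$, and total sales from a stock $z\ge0$ cannot exceed $z$.

**Lemma A.1.** *For every belief $\Theta$ and every distribution $G$ on $\Omega$,*
$$W(x,\Theta)\ge U_G(x)-C\,E_\Theta\int(P(y)-G(y))^+dy.$$
*Moreover, $|W(\cdot,\Theta)-U_G|$ and $|Q(\cdot,\Theta)-Q_G|$ are at most $C\,E_\Theta\int|P-G|\,dy$. The functions $U_G$ and $Q_G$ are Lipschitz, uniformly in $G$.*

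*Proof.* When $G$ is known, observing demand does not change the value. A firm with stock $x$ can then copy the order dates and levels of a firm with stock $x'>x$, losing at most $x'-x$ sales. Thus $U_G(x')-U_G(x)\le p(x'-x)$. Together with (A.2), this gives the Lipschitz property. It also shows that
$$\omega\mapsto r(z,\omega)+\beta U_G((z-\omega)^+)$$
is nondecreasing and Lipschitz.

Replacing $G$ by $P$ lowers the expectation of this function by at most $C\int(P-G)^+dy$. Summing over periods, the stationary optimal policy for $G$ earns at least $U_G(x)-C\int(P-G)^+dy$ under $P$. This proves the first inequality.

Applied to degenerate beliefs, that inequality gives $|U_P-U_G|\le C\int|P-G|\,dy$. The upper bound on $W$ follows from $W(x,\Theta)\le E_\Theta U_P(x)$. Fixing the first action gives the same bounds for $Q$. //

In particular, $U_{F^y}(x)$ is nondecreasing and Lipschitz in $y$.

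**Proof of Lemma 3.2.** Fix $\eta\in(0,1)$, and let $y^*$ be the least $y$ with $F(y)\ge1-\eta$. Then $y^*<\bar\omega$, $F([y^*,\bar\omega])\ge\eta$, and $\alpha([y^*,\bar\omega])>0$. We work on $[0,y^*]$, where the true hazard measure
$$A(dy)=\frac{F(dy)}{F([y,\bar\omega])}$$
has mass at most $1/\eta$. Constants in this proof may depend on $\eta$ and $\alpha$.

Let $B_t(n)=\{y\in[0,\min(z_t,y^*)]:Y_t(y)<n\}$. Whenever $\omega_t\ge y^*$, the count $Y$ increases at every point of $B_t(n)$. This event has conditional probability at least $\eta$. Hence, for every finite measure $\nu$,
$$E\sum_t\nu(B_t(n))\le n\,\nu(\Omega)/\eta.\tag{A.6}$$

*Step 1: A maximal inequality.* For an interval $I$, define
$$M_t(I,n)=\sum_{i<t}\Bigl[1\{\omega_i\in I\cap B_i(n)\}-\int_{I\cap B_i(n)}1\{\omega_i\ge y\}\,A(dy)\Bigr].$$
This is a martingale. Its $i$th increment has conditional variance at most $C\,F(I\cap B_i(n))$.

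Partition $[0,y^*]$ into at most $Cn^{1/3}$ cells, each of which is a single point or an interval of $A$-mass at most $n^{-1/3}$. Doob's inequality, (A.6) and the Cauchy–Schwarz inequality give
$$E\sum_{\text{cells }I}\sup_t|M_t(I,n)|\le Cn^{2/3}.$$
On a cell $I$ that is not a point, the integral terms add up to at most $nA(I)\le n^{2/3}$. So $|M_t(I',n)|\le|M_t(I,n)|+n^{2/3}$ for every subinterval $I'$ of that cell.

Every interval consists of whole cells and at most two partial cells. Hence $\sup_{t,I}|M_t(I,n)|\le\Delta_n$ for a random variable with $E\Delta_n\le Cn^{2/3}$. It follows that $\sum_k2^{-k}\Delta_{2^k}<\infty$ a.s.

*Step 2: Levels reached often.* For $\iota\in\{0,1\}$, define $A_t^\iota$ like $A_t$, with $Y_t+\iota$ in place of $Y_t$. Then
$$(A^\iota_t-A)(dy)=\frac{N_t(dy)-Y_t(y)A(dy)+\alpha(dy)-(\alpha([y,\bar\omega])+\iota)A(dy)}{\alpha([y,\bar\omega])+Y_t(y)+\iota}.$$
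If $Y_t\le n$ on $I$, then $M_t(I,n)=N_t(I)-\int_IY_t\,dA$. On the interval where $2^{k-1}<Y_t\le2^k$, the reciprocal of the denominator is monotone and at most $2^{1-k}$. Integrating over its level sets and summing over $k$ gives
$$|A_t^\iota(I)-A(I)|\le2\sum_{k>l}2^{-k}\Delta_{2^k}+C2^{-l}\tag{A.7}$$
for every $t$ and every interval $I$ on which $Y_t>2^l$. The right side tends to zero as $l\to\infty$.

*Step 3: Levels reached seldom.* Fix $l$ and write $B_t=B_t(2^l+1)$. By (A.6), almost surely $(\alpha+F)(B_t)\to0$, and $\omega_t\in B_t$ for only finitely many $t$. Applying (A.6) from period $j+1$ onward with $\nu=\delta_{\omega_j}$ shows that each observed demand $\omega_j$ lies in only finitely many $B_t$.

An observed demand $\omega_j$ that lies in $B_t$ for some $t\ge j$ also lies in $B_j$. Therefore $N_{t+1}(B_t)=0$ for all large $t$. The masses that $A$, $A_t^\iota$ and $A_{t+1}^\iota$ give to $B_t$ thus tend to zero.

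Combine this with (A.7) and let $l\to\infty$. For both $t'=t$ and $t'=t+1$ we obtain
$$\sup_{y\le\min(z_t,y^*)}\bigl|A^\iota_{t'}([0,y])-A([0,y])\bigr|\to0.$$
By (A.7) alone, the same holds with $z_t$ replaced by any fixed level at which $Y_t\to\infty$.

*Step 4: From hazards to distributions.* Weighting $\Theta_t$ by $1-P(y)$ amounts to adding an observation censored at $y$. Fact 1(ii) therefore gives
$$E_{\Theta_t}(1-P(y))^2=\prod_{[0,y]}(1-dA_t^0)\ \prod_{[0,y]}(1-dA^1_t).\tag{A.8}$$
For two hazard measures, Duhamel's identity (Gill and Johansen [1990]) states that
$$\prod_{[0,y]}(1-dA')-\prod_{[0,y]}(1-dA)=\int_{[0,y]}\prod_{[0,v)}(1-dA')\prod_{(v,y]}(1-dA)\,(A-A')(dv).$$
The integrand lies in $[0,1]$ and has variation at most 2. So the first two posterior moments of $P(y)$ converge to $F(y)$ and $F(y)^2$, uniformly on the ranges in Step 3. Thus $E_{\Theta_{t'}}|P(y)-F(y)|\to0$ uniformly on those ranges, and the same holds for left limits.

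Finally, choose a finite grid such that $F$ has mass at most $\eta$ strictly between neighboring points, and add the endpoint of the range. Monotonicity of $P$ and $F$, together with $1-F(y^*)\le\eta$, gives $\limsup e_t\le\eta$ and $\limsup e'_t\le\eta$. It gives the same bound for the third quantity in the lemma. Let $\eta\to0$ along a sequence. //

The next lemma shows that further information about a well-learned range of demand has little value.

**Lemma A.2.** *Let $\Theta$ be a posterior and let $y\ge0$. Let $\tilde\Theta$ be the belief under which $P$ agrees with $F$ on $[0,y]$ and the tail above $y$ has the same law as under $\Theta$. (If $y\ge\bar\omega$, there is no tail.) Then*
$$|W(x,\Theta)-W(x,\tilde\Theta)|\le C\,E_\Theta\|P-F\|_y.$$

*Proof.* Define $\Theta^G$ like $\tilde\Theta$, with $G$ in place of $F$. Under $\Theta^G$ the state is $(x,\Lambda)$, where $\Lambda$ is the current law of the tail. The rule for updating $\Lambda$ does not involve $G$.

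Let $v(x,\Lambda)$ be the value function when $G=F$. Under a general $G$, the return from stocking $z$ and then receiving $v$ has the form
$$\int_{[0,\min(y,z)]}\bigl[r(z,\omega)+\beta v(z-\omega,\Lambda)\bigr]dG(\omega)+\bigl[1-G(\min(y,z))\bigr]\,g(z,\Lambda),$$
where $g$ is bounded and does not depend on $G$. By (A.2) and integration by parts, this expression differs from its value at $G=F$ by at most $C\|G-F\|_y$.

The optimality operator and the operator of any stationary policy are $\beta$-contractions. Hence, under $\Theta^G$, both the optimal value and the value of the policy that is optimal for $\tilde\Theta$ are within $C\|G-F\|_y$ of $v$.

By Fact 1(i), $\Theta$ is a mixture of the beliefs $\Theta^G$. Averaging the optimal values bounds $W(x,\Theta)$ from above. Averaging the values of the fixed policy bounds it from below. //

**Proof of Theorem 3.3.** Write $W_t=W(\cdot,\Theta_t)$. We first show that
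$$F(a)<1\quad\text{implies}\quad\limsup z_t=a.\tag{A.9}$$
Let $y$ be rational with $F(y)<1$. If $z_t\ge y$ infinitely often, the conditional Borel–Cantelli lemma shows that sales are at least $y$ infinitely often, so $a\ge y$. Right continuity of $F$ now gives (A.9).

*(i)* Let $\tilde W_t=W(\cdot,\tilde\Theta_t)$, where $\tilde\Theta_t$ is formed as in Lemma A.2 with $y=z_t$. The observation in period $t$ does not change the law of the tail above $z_t$. Hence
$$\sup_x|W_{t+1}(x)-\tilde W_t(x)|\le Ce'_t.\tag{A.10}$$
Under the firm's own beliefs, the expectation of $e'_t$ is $e_t$.

In the optimality equation for $W_t(x_t)$, replace $W_{t+1}$ by $\tilde W_t$. Next replace the firm's predictive distribution by $F$, using (A.2) and integration by parts. Then restore $W_{t+1}$. The result is
$$\bigl|W_t(x_t)-E_t[\pi_t+\beta W_{t+1}(x_{t+1})]\bigr|\le C(e_t+E_te'_t).$$
The right side tends to zero by Lemma 3.2 and (A.1). Since $J_t=E_t[\pi_t+\beta J_{t+1}]$, iteration and (A.1) give $W_t(x_t)-J_t\to0$.

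For $y<a$ we have $Y_t(y)\to\infty$, and for $y\ge a$ we have $P(y)\le F^a(y)=1$. Lemmas 3.2 and A.1 therefore give
$$J_t\ge U_{F^a}(x_t)-o(1).\tag{A.11}$$

For the reverse inequality, let $a_t=E_ta$, so that $a_t\to a$. Write $U^t$ and $Q^t$ for the value functions of $F^{a_t}$, and define
$$\Gamma_t=U^t(x_t)-Q^t(z_t)+K1\{z_t>x_t\}\ge0.$$
Then
$$\bigl|U^t(x_t)-\Gamma_t-E_t[\pi_t+\beta U^{t+1}(x_{t+1})]\bigr|\le C\int_0^{z_t}|F-F^{a_t}|\,dy+C\,E_t|a_{t+1}-a_t|.$$
The integral tends to zero, because either $F(a)=1$ or (A.9) applies. The last term tends to zero by (A.1). Iteration gives $U^t(x_t)-J_t\ge\Gamma_t-o(1)$. Together with (A.11), this proves (i) and also shows that $\Gamma_t\to0$.

*A marginal condition.* Consider a period $t$ with $z_t<\bar z$, in which either the firm orders or $K=0$. Let $\hat E$ denote expectation over the future under the firm's belief $\Theta_t$. Let $\tau\in\{1,2,\ldots,\infty\}$ be the number of periods until its next order, and let $\sigma_j=\omega_t+\cdots+\omega_{t+j-1}$.

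The firm could stock $z_t+\epsilon$ and then imitate its original policy, at no additional fixed cost. Along each path, for small enough $\epsilon$, the surplus is $\epsilon$ until the next stockout or order and is zero afterwards. Given $P$, the marginal expected profit at a stock $y$ is $(p+h)(q-P(y))$. Optimality and dominated convergence give
$$\hat E\sum_{j<\tau}\beta^j1\{\sigma_j\le z_t\}\bigl[q-P(z_t-\sigma_j)\bigr]\le0.$$
Therefore
$$\hat E\sum_{j<\tau}\beta^j1\{\sigma_j\le z_t\}\bigl[q-F(z_t-\sigma_j)\bigr]\le\frac{e_t}{1-\beta}.\tag{A.12}$$
If $F(z_t)<q$, every term on the left is nonnegative. Keeping only the first term gives
$$F(z_t)\ge q-\frac{e_t}{1-\beta}.\tag{A.13}$$
This inequality is trivial if $F(z_t)\ge q$, and in particular if $z_t=\bar z$.

*(ii)* If $F(a)=1$, then $F^a=F$ and (i) applies. Suppose $K=0$ and $F(a)<1$. By (A.9) and (A.13), $F(a)\ge q$. The optimal policy for $F$ orders up to the least $y$ with $F(y)\ge q$. From a stock $x\le a$ it never stocks more than $a$, so $U_F=U_{F^a}$ on $[0,a]$. Since $\limsup x_t\le a$, the claim follows from (i).

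*(iii)* The stock does not rise between orders. By (A.9), there is therefore a sequence of order dates along which $z_t\to a$ and $x_t$ converges to some $x\le a$. Since $\Gamma_t\to0$, we have $U_{F^a}(x)=Q_{F^a}(a)-K$.

Let $w,s,\bar s$ be the quantities of Lemma 3.1 for $F^a$. That lemma shows that $(s,a)$ is an optimal rule for $F^a$ and that $s<a<\bar s$. It remains to prove (3.2). We do so by showing that the firm does not expect to reorder while its stock is appreciably above $s$.

First we claim that
$$\tilde W_t(0)\to\frac{w}{1-\beta}.\tag{A.14}$$
By (i) and (A.10), $X_t=|\tilde W_t(x_{t+1})-U^t(x_{t+1})|$ tends to zero. A stockout gives $x_{t+1}=0$, so
$$(1-F(z_t))\,|\tilde W_t(0)-U^t(0)|\le E_tX_t\to0.$$
Since $\liminf(1-F(z_t))\ge1-F(a)>0$, (A.14) follows.

On $[0,a]$ we have $R_F=R_{F^a}$. Thus $R_F(s)=w$, $R_F>w$ on $(s,a]$, and $F(s)<q$. Take $\eta>0$ small enough that $s+\eta<a$ and $F(s+\eta)<q$. Along the chosen order dates, $R_F-w$ is eventually bounded below by a positive constant on $[s+\eta,z_t]$.

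Suppose the next order after period $t$ is placed from a stock $y>s+\eta$. Let $\Theta'$ be the posterior at that time, and let $e=E_{\Theta'}\|P-F\|_{z_t}$. The same order could be placed from an empty shelf, and no stock since period $t$ has exceeded $z_t$. Hence, by Lemma A.2,
$$W(y,\Theta')\le W(0,\Theta')\le\tilde W_t(0)+Ce.$$
The firm could instead wait one period, disregard that period's observation, and then carry out the same order and the same subsequent plan. Since demands are i.i.d. given $P$,
$$W(y,\Theta')\ge E_{\Theta'}R_P(y)+\beta W(y,\Theta').$$
These two inequalities give
$$Ce\ge R_F(y)-(1-\beta)\tilde W_t(0).$$
By (A.14), the right side is eventually bounded away from zero. But $\hat E[e\,1\{\tau<\infty\}]\le e_t\to0$. By Markov's inequality, the probability that the firm assigns to such an order tends to zero.

Put $\varphi(y)=1\{y>s+\eta\}(q-F(y))$. The terms of (A.12) with $z_t-\sigma_j\le s+\eta$ are nonnegative and may be dropped. By the preceding paragraph, removing the restriction $j<\tau$ from the remaining terms causes an error that tends to zero. Thus, along the chosen dates,
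$$\limsup\ \hat E\sum_{j\ge0}\beta^j\varphi(z_t-\sigma_j)\le0.$$
Replacing $P$ by $F$ for one demand at a time changes the $j$th expectation by at most $Cje_t$. The function $\varphi$ is bounded and lower semicontinuous, so Fatou's lemma gives $E\sum_j\beta^j\varphi(a-\sigma_j)\le0$ under $F$. Letting $\eta\downarrow0$ yields (3.2). //

**Proof of Lemma 4.1.** Put $\delta=w^*-w$. We may assume $\delta>0$. Write $R=R_F$, and let $\hat z$ be the least $y$ with $F(y)\ge q$. Then $\hat z$ maximizes $R$, and $\hat z\le S$ by (3.2). Define
$$f=(R_{F^S}-w)^+,\qquad \Phi=H_{F^S}f,\qquad f^*=(R-w^*)^+,\qquad\Psi=H_Ff^*.$$
The function $R_{F^S}$ agrees with $R$ up to $S$ and has slope $-h$ afterwards. Write $\omega'=\min(\omega,S)$, and let $\sigma'_j$ denote the sums of the truncated demands.

We have $\Phi\le K=\Phi(S)$. Since $w^*>0$, there is also a level $Z$ with $\Psi\le K=\Psi(Z)$. By (A.4),
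$$f(S)\ge(1-\beta)K,\qquad f^*(Z)\ge(1-\beta)K.\tag{A.15}$$
If $Z\le S$, then $\Psi(Z)\le\Phi(Z)-\delta<K$. Hence $Z>S$. Let
$$b=R(\hat z)-w,\qquad u=R(\hat z)-w^*=b-\delta>0$$
be the heights of $f$ and $f^*$.

*Step 1: The additive bound.* Represent demand as $\omega=F^{-1}(\xi)$, with $\xi$ uniform on $(0,1)$. Then $\omega\le\hat z$ when $\xi\le q$, and $\omega\ge\hat z$ when $\xi>q$. Since $qh=(1-q)p$,
$$R(Z)=R(\hat z)-(p+h)\,E[(Z-\omega)^+;\ \xi>q].$$
In (A.3) for $\Psi$, bound $\Psi(Z-\omega)$ by $K$ when $\xi\le q$, and by (A.5) when $\xi>q$. This gives
$$K=\Psi(Z)\le u+\beta qK.$$
Since $b\le\Phi(\hat z)\le K$, it follows that $\delta=b-u\le\beta qK$.

*Step 2: The level $S$ is not small.* Put $b'=b-(1-\beta)K$. We claim that
$$b'\le2hS.\tag{A.16}$$
Let $D=b-f(S)\ge0$ and $\kappa=b'-D$. By (A.15), $\kappa\ge0$. Put $v=K-\Phi\ge0$. By (A.3), for $S\le z\le S+\kappa/h$,
$$\kappa-h(z-S)=f(z)-(1-\beta)K\le\beta E[v(z-\omega')-v(z)].$$
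Integrating over this interval and using $v\ge0$ gives
$$\frac{\kappa^2}{2h}\le\beta E\int_0^{\omega'}v(S-y)\,dy.\tag{A.17}$$

Let $\bar f(z)=f(\min(z,\hat z))$ and $\bar\Phi=H_{F^S}\bar f$. Both $\bar f$ and $\bar f-f$ are nonnegative and nondecreasing. The same is therefore true of $\bar\Phi$ and $\bar\Phi-\Phi$. For $0\le y\le\omega'$, it follows that
$$v(S-y)=\Phi(S)-\Phi(S-y)\le\bar\Phi(S)-\bar\Phi(S-\omega').$$
Moreover,
$$\beta E[\bar\Phi(S)-\bar\Phi(S-\omega')]=b-(1-\beta)\bar\Phi(S)\le b'.$$
Use this estimate in (A.17) for $y\le\hat z$. For $y>\hat z$, use $v\le K=\Phi(S)\le pS$, which follows from (A.5). We obtain
$$\frac{\kappa^2}{2h}\le\hat z\,b'+S\,pE(\omega'-\hat z)^+.$$
Now $D=h(S-\hat z)-(p+h)E(\omega'-\hat z)^+$, so $pE(\omega'-\hat z)^+\le h(S-\hat z)-D$. If (A.16) failed, we would have $S\le b'/h$, and therefore
$$(b'-D)^2=\kappa^2\le2b'(hS-D).$$
This reduces to $b'^2+D^2\le2hSb'$, which implies (A.16) after all.

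*Step 3: Comparing the informed firm's cycle with truncated demand.* Put
$$\ell_0=\frac{p+h}{h}\,E(\omega-\hat z)^+,\qquad \ell=\ell_0+\frac{(u-b/2)^+}{h}.$$
Since $R(z)=(p+h)E\min(z,\omega)-hz$, we have
$$R(z)\le(p+h)\mu-hz=R(\hat z)-h(z-\hat z-\ell_0).\tag{A.18}$$
By (A.15), it follows that $Z\le\hat z+\ell_0+[u-(1-\beta)K]/h$. By (A.16), $S\ge[b-(1-\beta)K]/(2h)$. Subtracting gives
$$Z-S\le\hat z+\ell.\tag{A.19}$$
Define
$$\hat f(z)=\begin{cases}f^*(z),&z\le\hat z,\\[2pt] \bigl(u-h(z-\hat z-\ell)^+\bigr)^+,&z\ge\hat z.\end{cases}$$
By (A.18), $\hat f\ge f^*$. Also, $\hat f$ is nondecreasing up to $\hat z+\ell$.

If $\sigma_j\ne\sigma_j'$, some demand has exceeded $S$, so $\sigma_j\ge\sigma'_j\ge S$. By (A.19), both $Z-\sigma_j$ and $Z-\sigma'_j$ then lie in the range where $\hat f$ is nondecreasing. Thus $f^*(Z-\sigma_j)\le\hat f(Z-\sigma'_j)$ on every path, and
$$H_{F^S}\hat f(Z)\ge\Psi(Z)=K.\tag{A.20}$$

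*Step 4: Covering $\hat f$ by translates of $f$.* Let
$$T(y)=\bigl(b-hy^+-p(-y)^+\bigr)^+.$$
The slopes of $R_{F^S}$ lie in $[-h,p]$, so $f(\hat z+y)\ge T(y)$.

Let $\nu$ be the measure with mass $q$ at $0$, mass $1-q$ at $\ell$, and density $2hq/b$ on $[0,\ell]$. Its total mass is $m=1+2hq\ell/b$. For $0\le y\le\ell$,
$$\frac{2hq}{b}\int_0^\ell T(y-x)\,dx=b-q\,\frac{T(y)^2}{b}-(1-q)\frac{T(y-\ell)^2}{b}.$$
Since $T\le b$, the two atoms of $\nu$ make up for the two negative terms. Therefore
$$\int T(y-x)\,\nu(dx)\ge b\qquad\text{for }0\le y\le\ell.\tag{A.21}$$

Put $g(z)=m^{-1}\int f(z-x)\,\nu(dx)$. For $z\ge\hat z$, inequality (A.21) and the bound $-h$ on the slope of $T$ give
$$g(z)\ge b/m-h(z-\hat z-\ell)^+.$$
For $z\le\hat z$ and $x\ge0$ we have $f(z-x)\ge f(z)-\min(px,b)=f(z)-b+T(-x)$. So (A.21) at $y=0$ gives
$$g(z)\ge f(z)-b+b/m.$$
In both ranges, $g\ge\hat f+(b/m-u)$ wherever $\hat f>0$.

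Suppose $b/m>u$. Then $g\ge\hat f$ everywhere, with strict inequality at $Z$. By (A.20),
$$K<H_{F^S}g(Z)=\frac1m\int\Phi(Z-x)\,\nu(dx)\le K,$$
a contradiction. Hence $m\ge b/u$, that is,
$$hq\ell\ge\frac{b\delta}{2u}.\tag{A.22}$$

*Step 5: The constant.* Let $\gamma=p\mu-w^*$. The quantity $\gamma-u=p\mu-R(\hat z)$ is the expected holding and shortage cost at $\hat z$. It is therefore at least $pE(\omega-\hat z)^+=hq\ell_0$. By (A.22) and $q\le1$,
$$\gamma\ge u+\frac{b\delta}{2u}-\Bigl(u-\frac b2\Bigr)^+=\frac{b\delta}{2u}+\min\Bigl(u,\frac b2\Bigr).$$
Substituting $b=u+\delta$ and $y=u/\delta$ gives
$$\frac\gamma\delta\ge\frac12+\frac1{2y}+\min\Bigl(y,\frac{1+y}2\Bigr)\ge\min\Bigl(\frac12+\sqrt2,\ 2\Bigr)=\frac12+\sqrt2.$$
Consequently
$$p\mu-w=\gamma+\delta\le\Bigl(1+\frac{2}{1+2\sqrt2}\Bigr)\gamma=\lambda\gamma.\qquad//$$

**Proof of Theorem 4.2.** Suppose the firm orders infinitely often. If $F(a)=1$, the result follows from Theorem 3.3(ii). Otherwise $S=a$ belongs to a self-confirming rule, and we use the notation of the preceding proof. By Lemma A.1, $\delta\ge0$.

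Start from a stock $x\le S$. An informed firm does not order before the first time $\tau$ at which its stock is at or below its reorder point. Its value at that time is $w^*/(1-\beta)$. Under $F^S$, the same actions give the same profits before $\tau$, and by Lemma 3.1(i) the value at $\tau$ is at least $w/(1-\beta)$. Since costs are nonnegative, we obtain
$$U_F(x)-U_{F^S}(x)\le\frac{\delta\,E\beta^\tau}{1-\beta},\qquad V^*(x)\ge\frac{\gamma\,E\beta^\tau}{1-\beta}.\tag{A.23}$$
By Lemma 4.1, $U_F(x)-U_{F^S}(x)$ is therefore at most $\beta qK/(1-\beta)$ and at most $(\lambda-1)V^*(x)$.

By Theorem 3.3, $V_t-V^*(x_t)=U_F(x_t)-U_{F^S}(x_t)+o(1)$ and $\limsup x_t\le S$. Both conclusions follow because the value functions are Lipschitz. //

**Proof of Theorem 4.3.** Choose $d>\max(K/p,\beta K/h)$, an integer $n\ge2$, and a small $\eta>0$. Put $d'=d+\eta$ and $\theta=q+\eta$, and define
$$F=\theta\delta_d+\eta\delta_{d'}+(1-\theta-\eta)\delta_{nd},\qquad G=F^{d'}=\theta\delta_d+(1-\theta)\delta_{d'}.$$

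*Step 1: The problem with known distribution $G$.* Let $w=pd-K>0$, $s=d-K/p$, $f=(R_G-w)^+$ and $\Phi=H_Gf$. Then $f(d)=K$ and $f(z)\le Kz/d$ on $[0,d]$. For $z>d$ we have $f(z)<K$ and $f(z)\le(K+h\eta-h(z-d))^+$.

We claim that $\Phi(z)\le K\min(1,z/d)$ for $z\ge0$, and that $\Phi(z)=K$ only at $z=d$. This holds for $z\le d+s$, where $\Phi=f$. For larger $z$, induction over intervals of length $d$ gives
$$\Phi(z)\le f(z)+\beta K\min\bigl(1,(z-d)/d\bigr).$$
The right side is less than $K$ provided $h\eta<(h-\beta K/d)s$. This proves the claim, and shows that $w_G=pd-K$.

Under $G$ it is thus strictly optimal to order from an empty shelf. By Lemma 3.1(iii) and compactness, any order up to a level $z\ge d'$ is suboptimal by a fixed positive amount. Lemma A.1 now gives an $\epsilon_0>0$ such that, whenever
$$E_{\Theta_t}\int|P-G|\,dy\le\epsilon_0,\tag{A.24}$$
the Bayesian firm orders if its shelf is empty, and does not order up to $d'$ or above.

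*Step 2: For every prior, $z_t<d'$ eventually with positive probability.* First let every demand equal $d'$.

If the firm then orders only finitely often, its stock reaches zero and stays there. From then on it observes only that demand is positive. This entire history has positive probability under $F$, and the step is complete.

Otherwise, (A.13) for the distribution $\delta_{d'}$ shows that $z_t\ge d'$ at all late order dates. So for any $M$, a sufficiently long initial run of demands equal to $d'$ produces $Y_t(d')\ge M$.

Now draw demands from $G$, and condition on such an initial run. Every sale of $d'$ is an exact observation, and no demand lies in $(d,d')$. By Fact 1(ii), from then on the posterior mean masses of $(d,d')$ and of $(d',\bar\omega]$ are each at most $\alpha(\Omega)/M$.

If the firm orders infinitely often, (A.13) gives $Y_t(d)\to\infty$. By Lemma 3.2, condition (A.24) then holds for all large $t$, provided $M$ was chosen large enough. So $z_t<d'$ eventually. The same conclusion holds if the firm stops ordering. Hence there is a fixed date $t_0$ such that, with positive probability under $G$, $z_t<d'$ for all $t\ge t_0$.

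Generate the $G$-demands as $\min(\omega_t,d')$, with $\omega_t$ drawn from $F$. Given the whole $G$-sequence, the probability that no $\omega_t$ with $t<t_0$ equals $nd$ is at least $\eta^{t_0}$. When both events occur, the firm has the same observations under $F$ as under $G$. This completes the step.

*Step 3: A prior for which the event is likely.* Let $\alpha=MG+\alpha_0$, where $\alpha_0$ has full support, and draw demands from $F$. As long as all stocks have been below $d'$,
$$A_t^\iota(\{d\})=\frac{\theta M+N_t(\{d\})}{M+Y_t(d)}+O(1/M),\qquad\iota=0,1.$$
The remaining hazard on $[0,d')$ is $O(1/M)$, and so is $1-A^\iota_t(\{d'\})$.

The successive periods with $z_t\ge d$ are independent trials of the event $\omega_t=d$, which has probability $\theta$. By the strong law of large numbers, the largest deviation of the displayed fraction from $\theta$ tends to zero in probability as $M\to\infty$.

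Fact 1(ii), (A.8) and induction on $t$ now show that, with probability tending to one as $M\to\infty$, both (A.24) and $z_t<d'$ hold in every period. On this event the firm orders infinitely often, since it orders whenever its shelf is empty.

*Step 4: The loss.* If $z_t<d'$ eventually, then $a\le d'$, and $x_t\le\eta$ eventually. Theorem 3.3(i) and Lemma A.1 give
$$\limsup\,(1-\beta)J_t\le pd-K+O(\eta).$$
As $\eta\to0$, $F$ tends to $q\delta_d+(1-q)\delta_{nd}$. For this limit, $R$ equals $pd$ throughout $[d,nd]$. Ordering up to $nd$ whenever the shelf is empty earns $pd-K/L_n$ per period, where $L_n=\sum_{j<n}(\beta q)^j$ is the expected discounted length of a cycle.

By Lemma A.1, the long-run loss per period is therefore at least $K(1-1/L_n)-O(\eta)$. Here the error concerns only known distributions on $[0,nd]$, so it does not depend on $\bar\omega$ or on the prior. Since $1-1/L_n\to\beta q$, taking $n$ large and then $\eta$ small gives (4.1).

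For $n=2$, the limiting distribution has $p\mu-pd=p(1-q)d=hqd$. Up to an error $O(\eta)$, the cost ratio is then at least
$$\frac{hqd+K}{hqd+K/(1+\beta q)}.$$
If $\beta p\ge h$, we may take $d$ arbitrarily close to $\beta K/h$. This gives (4.2). //

**Proof of Theorem 4.4.** By Theorem 3.3 and (A.23), it is enough to show that $w_F\le w$ for every self-confirming rule $(s,S)$, where $w=w_{F^S}$. We use a unimodality argument in the spirit of Sahin [1982]. Put $R=R_F$, and define
$$\chi=H_F\bigl[(R-w)1_{(s,\infty)}\bigr],\qquad \psi=H_F\bigl[R'1_{(s,\infty)}\bigr].$$
Then $\chi(z)=\int_s^z\psi(y)\,dy$. The function $\psi$ is bounded, and it is continuous on $(s,\infty)$ because the sums $\sigma_j$ have no atoms away from zero. It is positive just to the right of $s$, and $\psi(S)\le0$ by (3.2). Let $y_0\in(s,S]$ be its first zero.

For $z>s$, the renewal equation for $\psi$ reads
$$(1-\beta F(0))\,\psi(z)=R'(z)+\beta\int_s^z\psi(y)F'(z-y)\,dy.$$
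Subtract the equation at $y_0$ from the equation at $z>y_0$. Since $R'$ and $F'$ are nonincreasing and $\psi\ge0$ on $(s,y_0)$,
$$(1-\beta F(0))\,\psi(z)\le\beta\int_{y_0}^z\psi(y)F'(z-y)\,dy\le\beta(1-F(0))\sup_{y\ge y_0}\psi(y)^+.$$
Because $\beta(1-F(0))<1-\beta F(0)$, the supremum is zero. So $\chi$ is nonincreasing beyond $S$.

On $[0,S]$, $\chi$ equals $H_{F^S}(R_{F^S}-w)^+$, which is at most $K$. Hence $\chi\le K$ everywhere. The function $H_F(R-w)^+$ attains its maximum on $\{R\ge w\}$, where it equals $\chi$. It is therefore at most $K$, and $w_F\le w$ by the definition of $w_F$. //
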